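# Worst-Case Rates and Sharp Angle Conditions for the Nonmonotone Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-type nonmonotone line search is known to converge R-linearly on uniformly convex functions when the search directions and trial steps are of uniform quality. This paper removes the uniformity. For functions that have a Lipschitz gradient and satisfy the Polyak–Łojasiewicz inequality, and for trial steps bounded by a multiple of the gradient norm, we bound the error through a scalar recursion driven by the angles, the trial steps, and the memory. When the prescribed cosines are at most 1/10 and the trial steps obey natural range restrictions, the bound is attained on a three-dimensional quadratic, up to a factor in the exponent that is independent of the memory and the condition number. For fixed memory, an Armijo constant below 1/2, and trial steps comparable to the gradient, we obtain necessary and sufficient conditions on the angles for global convergence and for R-linear convergence. In these conditions, the cosine of Zoutendijk's condition is replaced by a weighted geometric mean of the current and earlier cosines.

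**Key Words.** Unconstrained optimization, nonmonotone line search, R-linear convergence, Zoutendijk condition, Polyak–Łojasiewicz inequality, lower bounds.

## 1. Introduction

The nonmonotone line search of Grippo, Lampariello, and Lucidi (Ref. 1) compares a trial point with the worst of several recent iterates. It is a standard way of globalizing Newton-type and spectral gradient methods, and its basic rate theorem is due to Dai (Ref. 2). Here we ask which hypotheses of that theorem are needed, and what rate the line search delivers in the worst case.

The problem under study is

$$\min f(x),\qquad x\in R^n. \tag{1}$$

Throughout, $f^*=\inf f$ is finite and $\nabla f$ is Lipschitz continuous with constant $L$, so that

$$f(x+s)\le f(x)+\nabla f(x)^Ts+(L/2)\|s\|^2. \tag{2}$$

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0,\qquad k\ge0. \tag{3}$$

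Fix $\sigma,\delta\in(0,1)$ and integers $m(k)$ with $m(0)=0$ and $0\le m(k)\le m(k-1)+1$, and put

$$F_k=\max_{0\le j\le m(k)}f_{k-j}. \tag{4}$$

Given a trial steplength $\bar\alpha_k>0$, the steplength $\alpha_k$ is the first of the numbers $\alpha=\bar\alpha_k,\sigma\bar\alpha_k,\sigma^2\bar\alpha_k,\dots$ such that

$$f(x_k+\alpha d_k)\le F_k+\delta\alpha g_k^Td_k. \tag{5}$$

It follows that $F_{k+1}\le F_k$. We call an infinite sequence generated in this way a *run*. The memory is *at most $M$* if $m(k)\le M-1$, and *equal to $M$* if $m(k)=\min\{k,M-1\}$.

Theorem 3.1 of Ref. 2 gives R-linear convergence if $f$ is uniformly convex, the memory is at most $M$, and there are positive constants such that, for every $k$,

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|, \tag{6}$$

$$\lambda_1\le\bar\alpha_k\le\lambda_2. \tag{7}$$

The convergence factor obtained there is exponentially close to one as $M$ grows. Later work has mainly enlarged the class of objective functions. Rates for the proximal gradient version were proved under strong convexity (Ref. 3), quadratic growth (Ref. 4), and the Kurdyka–Łojasiewicz property (Refs. 5–7). Complexity bounds for nonconvex functions are given in Refs. 8–9, and for direct search in Ref. 10. Ref. 11 treats an averaged reference value. To our knowledge, the available rates for the search (5) are upper bounds that rest on uniform conditions such as (6)–(7). For degenerating directions, the closest result is Lemma 2.1 of Ref. 2, a version of Zoutendijk's condition (Ref. 12) that keeps only the worst term in each block of $M$ iterations.

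We replace (6)–(7) by

$$-g_k^Td_k\ge\gamma_k\|g_k\|\,\|d_k\|, \tag{8}$$

$$-\bar\alpha_kg_k^Td_k\ge b_k\|g_k\|^2/L, \tag{9}$$

$$\bar\alpha_k\|d_k\|\le\Lambda\|g_k\|,\qquad\text{whenever }\gamma_k>0, \tag{10}$$

where $\gamma_k\in[0,1]$ and $b_k\ge0$ are arbitrary sequences and $\Lambda$ is a constant. An iteration with $\gamma_k=b_k=0$ is subject only to (3) and (5). We replace uniform convexity by the weaker Polyak–Łojasiewicz inequality (Ref. 13),

$$\|\nabla f(x)\|^2\ge2\mu[f(x)-f^*],\qquad x\in R^n, \tag{11}$$

where $0<\mu\le L$, and we write $\kappa=L/\mu$.

All our estimates are expressed through one scalar sequence. Let $V_0=0$ and

$$U_k=\min_{0\le j\le m(k)}V_{k-j},\qquad V_{k+1}=\min\{V_k+b_k,\ \Psi_k(V_k,U_k)\}, \tag{12}$$

where

$$\Psi_k(v,u)=u+\delta\gamma_k\max\{\gamma_k,\sqrt{v-u}\},\qquad v\ge u. \tag{13}$$

The results fall into three groups. First, Section 2 bounds the smallest squared gradient norm of a general function by a multiple of $1/V_k$. Next, Section 3 proves under (8)–(11) that

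$$f_k-f^*\le\exp\big(-cV_k/\max\{\kappa,L\Lambda\}\big)(f_0-f^*),\qquad c=\sigma^2(1-\delta)^2/16. \tag{14}$$

If $0<\gamma_k\le1/10$, $1/L\le\Lambda\le1/\mu$, and $0<b_k\le\sigma L\Lambda\gamma_k$, then some run satisfies the reverse inequality for every $k$, with $88$ in place of $c$. Then, Section 4 turns these bounds into conditions on the angles alone. They are necessary and sufficient when the memory equals $M$, $\delta<1/2$, and the trial steps are comparable to the gradient. Section 5 lists what remains open.

## 2. Analyses for General Functions

Put

$$e_k=F_k-f_k,\qquad \Delta_k=F_k-f_{k+1},\qquad c_0=\sigma(1-\delta)/2,$$

so that $c=c_0^2/4$. Writing the reference value as $f_k$ plus a nonnegative term follows Refs. 9 and 14. The gap $e_k$ is usually discarded when the steplength is bounded from below. We keep it, because a step that climbs back across the gap has to be long.

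**Lemma 2.1.** Let a run satisfy (8)–(9), and put $w_k=\gamma_k\|g_k\|/\sqrt L$. Then, for each $k$, at least one of the following holds:

$$f_{k+1}\le f_k-b_k\|g_k\|^2/(2L), \tag{15}$$

$$\Delta_k\ge c_0\delta w_k\max\{w_k,\sqrt{e_k}\}. \tag{16}$$

**Proof.** Let $t=\alpha_k\|d_k\|$ and $p=-g_k^Td_k/\|d_k\|$. Then $p\ge\sqrt L\,w_k$, and (5) and (2) give

$$\Delta_k\ge\delta pt,\qquad f_{k+1}\le f_k-pt+Lt^2/2. \tag{17}$$

Suppose first that $\bar\alpha_k$ is rejected. Then $\alpha_k/\sigma$ violates (5), and (2) yields

$$(L/2)(t/\sigma)^2>e_k+(1-\delta)pt/\sigma.$$

Hence $t>2\sigma(1-\delta)p/L$ and $t>\sigma\sqrt{2e_k/L}$, and (16) follows from (17).

Now suppose that $\alpha_k=\bar\alpha_k$. If $t\le p/L$, then $f_{k+1}\le f_k-pt/2$, which with (9) gives (15). If $t>p/L$, then $\Delta_k\ge\delta w_k^2$, and two cases remain. When $t\ge\sqrt{e_k/L}$, we also have $\Delta_k\ge\delta w_k\sqrt{e_k}$. When $t<\sqrt{e_k/L}$, we have $w_k<\sqrt{e_k}$ and $f_{k+1}<f_k+e_k/2$, so that

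$$\Delta_k>e_k/2\ge w_k\sqrt{e_k}/2.$$

Since $c_0\le1/2$, (16) holds in both cases. □

The next lemma is a comparison principle for (12). It remains valid for $\delta=1$ and $b_k=+\infty$.

**Lemma 2.2.** The sequence $\{U_k\}$ is nondecreasing, and

$$0\le V_k-U_k\le1,\qquad V_{k+1}\le U_k+\delta\gamma_k. \tag{18}$$

Further, let $\{v_k\}$ be a real sequence with $v_0=0$, and put $u_k=\min_{0\le j\le m(k)}v_{k-j}$.

(a) Suppose that, for each $k<N$, the number $v_{k+1}$ is at least one of $v_k+b_k$, $\Psi_k(v_k,u_k)$, and $u_k+\delta\gamma_k$. Then $v_k\ge V_k$ for $k\le N$.

(b) Suppose that $v_{k+1}\le\min\{v_k+b_k,\Psi_k(v_k,u_k)\}$ for all $k$. Then $v_k\le V_k$ for all $k$.

**Proof.** Since $V_{k+1}\ge U_k$ and $m(k+1)\le m(k)+1$, we have $U_{k+1}\ge U_k$. If $V_k-U_k\le1$, then (13) gives $V_{k+1}\le U_k+\delta\gamma_k$, and hence $V_{k+1}-U_{k+1}\le1$. This proves (18) by induction.

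The continuous function $\Psi_k$ is nondecreasing in $v$. It is also nondecreasing in $u$: its derivative in $u$ equals $1$ where $v-u<\gamma_k^2$, and equals

$$1-\delta\gamma_k/(2\sqrt{v-u})\ge1/2$$

where $v-u>\gamma_k^2$. Both (a) and (b) now follow by induction, the third alternative in (a) being covered by (18). □

**Theorem 2.1.** Every run that satisfies (8)–(9) obeys

$$cV_k\min_{0\le j<k}\|g_j\|^2\le L(f_0-f^*),\qquad k\ge1. \tag{19}$$

In particular, $\liminf_{k\to\infty}\|g_k\|=0$ if $\{V_k\}$ is unbounded.

**Proof.** Fix $k$, and let

$$\epsilon=\min_{j<k}\|g_j\|>0,\qquad v_j=L(f_0-f_j)/(c\epsilon^2).$$

Then $v_j-u_j=Le_j/(c\epsilon^2)$ and $v_{j+1}-u_j=L\Delta_j/(c\epsilon^2)$. For $j<k$, relation (15) gives $v_{j+1}\ge v_j+b_j$, while (16) gives

$$v_{j+1}-u_j\ge\delta\gamma_j\max\{(c_0/c)\gamma_j,\ (c_0/\sqrt c)\sqrt{v_j-u_j}\},$$

so that $v_{j+1}\ge\Psi_j(v_j,u_j)$. By Lemma 2.2(a), $v_k\ge V_k$, which implies (19). The last assertion follows because no $g_j$ vanishes. □

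## 3. Upper and Lower Bounds on the Rate of Convergence

We first prove the upper bound. It uses neither convexity nor a bound on the memory.

**Theorem 3.1.** Let $f$ satisfy (11), and put $K=\max\{\kappa,L\Lambda\}$. Then every run that satisfies (8)–(10) obeys

$$f_k-f^*\le\exp(-cV_k/K)(f_0-f^*),\qquad k\ge0. \tag{20}$$

**Proof.** We may take $f^*=0$. Since $g_k\ne0$, we have $f_k>0$. Define

$$v_k=(K/c)\log(f_0/f_k),\qquad \eta_k=\log(F_k/f_k)=c(v_k-u_k)/K.$$

Then

$$v_{k+1}-u_k=(K/c)\log(F_k/f_{k+1})\ge(K/c)\Delta_k/F_k. \tag{21}$$

We verify the hypothesis of Lemma 2.2(a) in three cases.

*Case 1: (15) holds.* By (11), $f_{k+1}\le(1-b_k/\kappa)f_k$. Hence $v_{k+1}\ge v_k+b_k$.

*Case 2: (16) holds and $f_k\ge F_k/4$.* By (11), $w_k^2\ge\gamma_k^2F_k/(2K)$. Since $0\le\eta_k\le\log4$, we also have

$$e_k=F_k[1-\exp(-\eta_k)]\ge F_k\eta_k/2.$$

Thus (16) gives

$$\Delta_k/F_k\ge[c_0\delta\gamma_k/(2K)]\max\{\gamma_k,\sqrt{c(v_k-u_k)}\}.$$

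As $c_0=2\sqrt c$ and $c<1$, it follows from (21) that $v_{k+1}\ge\Psi_k(v_k,u_k)$.

*Case 3: $f_k<F_k/4$.* We claim that $v_{k+1}\ge u_k+\delta\gamma_k$. This is clear from (21) if $\gamma_k=0$ or $\Delta_k\ge F_k/2$. Otherwise $f_{k+1}-f_k>F_k/4$, and (17) shows that $t=\alpha_k\|d_k\|$ satisfies $t^2>F_k/(2L)$. By (10), $\|g_k\|\ge t/\Lambda$. Therefore,

$$\Delta_k\ge\delta\gamma_k\|g_k\|t\ge\delta\gamma_kt^2/\Lambda\ge\delta\gamma_kF_k/(2K),$$

and the claim follows from (21).

Hence $v_k\ge V_k$ for all $k$, which is (20). □

For the lower bound, we use the uniformly convex quadratic

$$f(z,y)=(\mu z^2+L\|y\|^2)/2,\qquad(z,y)\in R\times R^2. \tag{22}$$

The iterates will stay on a cone, on which the gradient is small but steps of high curvature are available. For $L=1$, the cone is

$$\mathcal C=\{(\kappa r,r\xi):\ r>0,\ \xi\in R^2,\ \|\xi\|=1\},$$

and at its points

$$f=(\kappa+1)r^2/2\ge r^2,\qquad\|\nabla f\|=\sqrt2\,r. \tag{23}$$

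**Lemma 3.1.** Let $f$ be given by (22) with $L=1$. Let $x=(\kappa r,r\xi)\in\mathcal C$, $g=\nabla f(x)$, and $0<\gamma\le1/10$. Then there is a continuous map $s:(0,r]\to R^3$ such that $x+s(t)\in\mathcal C$ and

$$\|s(t)\|=t,\qquad-g^Ts(t)=\gamma\|g\|t, \tag{24}$$

$$f(x+s(t))=f(x)-\gamma\|g\|t+\chi(t),\qquad3t^2/8\le\chi(t)\le t^2/2. \tag{25}$$

**Proof.** By scaling and rotation, we may take $x=(\kappa,1,0)$, so that $r=1$ and $g=(1,1,0)$. Put

$$a=\sqrt2\gamma t\le t/7,\qquad q=t^2-2a\in[-2t/7,\,t],$$

$$\varphi(\zeta)=(1+\kappa^{-2})\zeta^2+2(1+\kappa^{-1})\zeta.$$

We have $\varphi(0)=0$, $\varphi'\ge1$ on $[-1/2,0]$, and $\varphi'\ge2$ on $[0,\infty)$. Hence $\varphi(\zeta)=q$ has a unique root in $[-1/2,\infty)$. This root is continuous in $t$ and satisfies $|\zeta|\le t/2$. Consequently $\zeta^2+(a+\zeta)^2<t^2$, and we can define

$$s(t)=\Big(\zeta,\ -(a+\zeta),\ \sqrt{t^2-\zeta^2-(a+\zeta)^2}\Big).$$

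Then (24) holds. The $z$-component of $x+s(t)$ is $\kappa(1+\zeta/\kappa)>0$, and its $y$-component has squared norm

$$1+q-2\zeta-\zeta^2=(1+\zeta/\kappa)^2.$$

Thus $x+s(t)\in\mathcal C$. Finally, $2\chi(t)=t^2-(1-1/\kappa)\zeta^2$, which gives (25). □

**Theorem 3.2.** Let $\{m(k)\}$ and positive sequences $\{\gamma_k\}$, $\{b_k\}$, $\{\bar\alpha_k\}$ be given, with $\gamma_k\le1$. Consider either of the following situations:

(a) $\gamma_k\le1/10$ for all $k$, and $f$ is given by (22) with any $0<\mu\le L$. Put $C=88$ and $\rho=1$.

(b) $\delta<1/2$, $\mu=L$, and $f(x)=L\|x\|^2/2$ on $R^2$. Put $C=64(1-2\delta)^{-4}$ and $\rho=2/(1-2\delta)$.

Then there is a run that satisfies (8) with equality, (9), and, for all $k$,

$$\bar\alpha_k\|d_k\|\le\max\{\rho,\ b_k/(\sigma\gamma_k)\}\|g_k\|/L, \tag{26}$$

$$f_k\ge\exp(-CV_k/\kappa)f_0>0. \tag{27}$$

**Proof.** Dividing $f$ by $L$, we may take $L=1$. The line search depends on $\bar\alpha_k$ and $d_k$ only through their product, so it suffices to specify $\bar\alpha_kd_k$.

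In (a), we start in $\mathcal C$ and maintain

$$x_k\in\mathcal C,\qquad e_k\le r_k^2/5, \tag{28}$$

where $r_k$ is the parameter $r$ of $x_k$. At iteration $k$, we take $s(t)$ from Lemma 3.1 with $\gamma=\gamma_k$. In (b), we start at any $x_0\ne0$, and $s(t)$, $t>0$, is $t$ times a unit vector making the angle $\arccos\gamma_k$ with $-g_k$. In both situations, (24)–(25) hold.

*Step 1: Choice of the iterate.* Put $p=\gamma_k\|g_k\|$. The step $s(t)$ passes the test (5) exactly when

$$\chi(t)\le e_k+(1-\delta)pt. \tag{29}$$

This inequality is strict for small $t>0$. It fails for large $t$ in (b). It fails at $t=r_k$ in (a), by (28) and $1/5+1/7<3/8$. Let $\hat t$ be the smallest positive $t$ at which equality holds. Then

$$\hat f:=f(x_k+s(\hat t))=F_k-\delta p\hat t,\qquad\hat t\le4\max\{p,\sqrt{e_k}\}, \tag{30}$$

where the last bound follows from $3\hat t^2/8\le e_k+p\hat t$.

Let $t'=\min\{\hat t,\ b_k\|g_k\|/\gamma_k\}$. Set $x_{k+1}=x_k+s(t)$, where $t\in\{t',\hat t\}$ is chosen to give the larger function value. Then

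$$f_{k+1}\ge\hat f,\qquad f_{k+1}\ge f_k-pt'\ge f_k-b_k\|g_k\|^2. \tag{31}$$

*Step 2: The line search produces this iterate.* If $t=t'<\hat t$, take $\bar\alpha_kd_k=s(t')$. This trial step is accepted, and (9) holds with equality.

If $t=\hat t$, take $\bar\alpha_kd_k=\sigma^{-h}s(\hat t)$, where $h\ge0$ is the least integer with $\sigma^{-h}\hat t\ge b_k\|g_k\|/\gamma_k$. Then (9) holds. The function

$$\alpha\mapsto f(x_k+\alpha s(\hat t))-F_k-\delta\alpha g_k^Ts(\hat t)$$

is strictly convex, nonpositive at $0$, and zero at $1$. It is therefore positive for $\alpha>1$, and the search returns $s(\hat t)$.

In either case, the trial step has length at most $\max\{\hat t,\ b_k\|g_k\|/(\sigma\gamma_k)\}$.

*Step 3: The induction.* We show that

$$f_{k+1}\ge\nu F_k,\qquad\hat t\le\rho\|g_k\|, \tag{32}$$

with $\nu=6/7$ in (a) and $\nu=(1-2\delta)^2$ in (b). This also proves (26) and $g_{k+1}\ne0$.

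In (a), $\hat t\le r_k\le\|g_k\|$, and by (23) and (30)–(31),

$$\Delta_k\le r_k^2/7\le f_k/7.$$

This gives (32) and $r_{k+1}^2\ge6r_k^2/7$. Hence $e_{k+1}\le\Delta_k\le r_{k+1}^2/6$, and (28) persists.

In (b), put $R=\sqrt{2F_k}$ and $\hat R=\sqrt{2\hat f}$. Then $p\le\|x_k\|\le R$ and $\hat t\le R+\hat R$. By (30),

$$R^2-\hat R^2\le2\delta R(R+\hat R),$$

so that $\hat R\ge(1-2\delta)R$ and $f_{k+1}\ge\nu F_k$. The same inequality at the previous iteration, or $f_0=F_0$ if $k=0$, gives $f_k\ge\nu F_k$. Thus $\hat t\le2R\le\rho\|g_k\|$.

*Step 4: Comparison.* In both situations, $\|g_k\|^2\le4f_k/\kappa$ and $C\ge64/\nu^2$. Put $v_k=(\kappa/C)\log(f_0/f_k)$. By (31)–(32),

$$\log(f_k/f_{k+1})\le b_k\|g_k\|^2/(\nu f_k)\le4b_k/(\nu\kappa),$$

so that $v_{k+1}\le v_k+b_k$. Next,

$$p\le2\gamma_k\sqrt{F_k/\kappa},\qquad e_k\le F_k\log(F_k/f_k)=CF_k(v_k-u_k)/\kappa.$$

Together with (30)–(32), these give

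$$\log(F_k/f_{k+1})\le\Delta_k/(\nu F_k)\le[8\delta\gamma_k/(\nu\kappa)]\max\{2\gamma_k,\sqrt{C(v_k-u_k)}\}.$$

Multiplying by $\kappa/C$, we obtain $v_{k+1}\le\Psi_k(v_k,u_k)$. Lemma 2.2(b) yields $v_k\le V_k$, which is (27). □

Suppose that

$$0<\gamma_k\le1/10,\qquad1/L\le\Lambda\le1/\mu,\qquad0<b_k\le\sigma L\Lambda\gamma_k.$$

Then $K=\kappa$, and (26) implies (10). Taking the supremum over all functions satisfying (11) and all runs satisfying (8)–(10), we conclude that

$$\exp(-88V_k/\kappa)\le\sup\frac{f_k-f^*}{f_0-f^*}\le\exp(-cV_k/\kappa),\qquad k\ge0. \tag{33}$$

The estimate (19) is also of the right order when $0<\gamma_k\le1/10$ and $b_k>0$. Given $k$, apply Theorem 3.2(a) with $\kappa=88(V_k+1)$. By Lemma 2.2, $V_j\le V_k+1$ for $j\le k$. Hence (23) and (27) give

$$\|g_j\|^2=4Lf_j/(\kappa+1)\ge Lf_0/[61(V_k+1)],\qquad j\le k.$$

We now specialize to the classical conditions (6).

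**Corollary 3.1.** Let $f$ satisfy (11), and let the memory be at most $M$. Suppose that (6) holds and $\bar\alpha_k\le\lambda_2$ for all $k$. Put $\gamma=c_1/c_2$ and $K=\max\{\kappa,L\lambda_2c_2\}$. Then

$$f_k-f^*\le\exp\Big(-\frac cK\sum_{j<k}\min\{Lc_1\bar\alpha_j,\ \delta\gamma^2/M\}\Big)(f_0-f^*). \tag{34}$$

Conversely, let the memory equal $M$, and let $\gamma\le1/10$, $\lambda_1\le\sigma\lambda_2$, and $1/L\le\lambda_2c_2\le1/\mu$. Then some run on (22) satisfies (6)–(7) and

$$f_k\ge\exp\Big(-\frac{88}\kappa\min\{Lc_1\lambda_1k,\ \delta\gamma^2\lceil k/M\rceil\}\Big)f_0. \tag{35}$$

**Proof.** Conditions (8)–(10) hold with $\gamma_k=\gamma$, $b_k=Lc_1\bar\alpha_k$, and $\Lambda=\lambda_2c_2$. Let $B_k$ be the sum in (34). Then

$$B_{k+1}\le B_k+b_k,\qquad B_{k+1}\le B_{k-m(k)}+\delta\gamma^2.$$

Since $\{B_k\}$ is nondecreasing, induction in (12) gives $V_k\ge B_k$. Theorem 3.1 now yields (34).

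For the converse, use Theorem 3.2(a) with $\gamma_k=\gamma$ and $b_k=Lc_1\lambda_1$. Rescale $d_k$ to length $c_2\|g_k\|$, keeping $\bar\alpha_kd_k$ fixed. Then (6) holds with equality, and (9) and (26) give (7). By induction, $V_k-U_k\le\delta\gamma^2$, and so $V_{k+1}\le U_k+\delta\gamma^2$. Hence $V_k\le\delta\gamma^2\lceil k/M\rceil$. Since also $V_k\le Lc_1\lambda_1k$, (35) follows. □

The bound (34) contains Theorem 3.1 of Ref. 2. An exponent proportional to $1/M$ is what the block contraction arguments of Refs. 3–7 lead one to expect, and we do not claim that dependence as new. What (35) adds is that, in the stated range, the dependence on $M$, $\kappa$, $\gamma$, and $\lambda_1$ is optimal simultaneously.

The bound (34) also dispenses with $\lambda_1$. Convergence follows from $\sum\bar\alpha_k=\infty$, and R-linear convergence follows if the averages of the $\bar\alpha_k$ stay away from zero. These are the conditions of the monotone case $M=1$, with no minimum over blocks. The next section shows that poor angles behave differently.

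## 4. Necessary and Sufficient Conditions on the Search Directions

Define the *effective cosines* by $\tau_{-1}=0$ and

$$\tau_k=\max\{\gamma_k,\sqrt{\gamma_k\tau_{k-1}}\}. \tag{36}$$

Thus $\tau_k$ is the largest of the weighted geometric means

$$\gamma_k,\qquad\gamma_k^{1/2}\gamma_{k-1}^{1/2},\qquad\gamma_k^{1/2}\gamma_{k-1}^{1/4}\gamma_{k-2}^{1/4},\qquad\dots$$

Put

$$S_k=\sum_{i=0}^{k-M}\ \min_{i\le j<i+M}\tau_j^2. \tag{37}$$

**Lemma 4.1.** If the memory equals $M$, then

$$V_k\le S_k+1. \tag{38}$$

If the memory is at most $M$ and $b_k\ge\beta\gamma_k^2$ for all $k$ and some $\beta>0$, then

$$V_k\ge\omega S_k/(4M),\qquad\omega=\min\{\beta,\delta^2\}. \tag{39}$$

**Proof.** Let $Z_k$ and $Y_k$ denote $V_k$ and $U_k$ in the special case where the memory equals $M$, $\delta=1$, and $b_k=+\infty$. In the setting of (38), Lemma 2.2(b) gives $V_k\le Z_k$.

In the setting of (39), put $v_k=V_k/\omega$ and $u_k=U_k/\omega$. Whichever term attains the minimum in (12), the choice of $\omega$ gives

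$$v_{k+1}\ge u_k+\gamma_k\max\{\gamma_k,\sqrt{v_k-u_k}\}.$$

For the first term, we have used $E+\gamma^2\ge\gamma\max\{\gamma,\sqrt E\}$ for $E\ge0$. The right-hand side does not increase when $u_k$ is replaced by the minimum over the full window. Hence $V_k\ge\omega Z_k$ by Lemma 2.2(a).

Since $Y_k\le Z_k\le Y_k+1$, it remains to prove that

$$S_k/(4M)\le Y_k\le S_k. \tag{40}$$

Put

$$E_k=Z_k-Y_k,\qquad D_k=Y_{k+1}-Y_k\ge0,\qquad H_k=\gamma_k\max\{\gamma_k,\sqrt{E_k}\}.$$

Then $Y_0=\dots=Y_{M-1}=0$, and

$$E_{k+1}=H_k-D_k,\qquad Y_{i+M}=\min_{i\le j<i+M}(Y_j+H_j). \tag{41}$$

As $E_0=0$ and $E_{k+1}\le H_k$, induction gives $H_k\le\tau_k^2$. By (41) and the monotonicity of $\{Y_k\}$,

$$D_{i+M-1}\le\min_{i\le j<i+M}\tau_j^2.$$

Summation over $i$ proves $Y_k\le S_k$.

For the other inequality, let $R_0=0$ and $R_{k+1}=D_k+R_k/2$. We claim that

$$\tau_k^2\le2H_k+R_k. \tag{42}$$

This holds for $k=0$. If it holds for $k-1$, then (41) gives $\tau_{k-1}^2\le2(E_k+R_k)$. Therefore,

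$$\gamma_k\tau_{k-1}\le\sqrt2\,\gamma_k\sqrt{E_k}+\gamma_k\sqrt{2R_k}\le\sqrt2H_k+\gamma_k^2/2+R_k\le2H_k+R_k.$$

Since $\gamma_k^2\le H_k$, (42) follows.

An index $j$ attaining the minimum in (41) satisfies $H_j\le Y_{i+M}-Y_i$. By (42),

$$\min_{i\le j<i+M}\tau_j^2\le\sum_{j=i}^{i+M-1}(2D_j+R_j).$$

Summing over $i\le k-M$, and using $\sum_{j<k}R_j\le2\sum_{j<k}D_j=2Y_k$, we obtain $S_k\le4MY_k$. □

Given $\{\gamma_k\}\subset(0,1]$, call a run *admissible* if it satisfies (8) and the ratios $\bar\alpha_k\|d_k\|/\|g_k\|$ lie between two positive constants.

**Theorem 4.1.** Let the memory equal $M$, and let $\delta<1/2$. Then the following are equivalent:

(i) $S_k\to\infty$;

(ii) $\liminf_{k\to\infty}\|g_k\|=0$ for every admissible run on every $f$ that is bounded below and has a Lipschitz gradient;

(iii) $f_k\to f^*$ for every admissible run on every such $f$ that satisfies (11).

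Moreover, the convergence in (iii) is R-linear for all these runs if and only if

$$\liminf_{k\to\infty}S_k/k>0. \tag{43}$$

The sufficiency of (i) and (43) holds for every $\delta\in(0,1)$ and every memory at most $M$.

**Proof.** Suppose that the ratios lie in $[\ell,\Lambda]$. Then (10) holds, and (9) holds with $b_k=L\ell\gamma_k\ge L\ell\gamma_k^2$. Sufficiency follows from (39) and Theorems 2.1 and 3.1.

For necessity, apply Theorem 3.2(b) with $L=1$ and $b_k=\gamma_k$. The ratios lie in $[1,\max\{\rho,1/\sigma\}]$, so the run is admissible. By (38),

$$\|g_k\|^2/2=f_k\ge\exp[-C(S_k+1)]f_0.$$

If (i) fails, then (ii) and (iii) fail for this run. If (43) fails, then $\limsup f_k^{1/k}=1$. □

For $M=1$, we have $Y_k=\sum_{j<k}\gamma_j^2$, and (40) shows that (i) is Zoutendijk's condition. For $M\ge2$, Lemma 2.1 of Ref. 2 leads to the divergence of a series of block minima of $\gamma_j^2$. This implies (i), since $\tau_j\ge\gamma_j$. The first example below shows that (i) is strictly weaker.

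**Example 4.1. Restarts.** Let the memory equal $M$, and let $P\ge1$ be an integer. Suppose that $\bar\alpha_k\ge\lambda_1$, that the first condition in (6) holds for all $k$, and that the second holds when $P$ divides $k$. At the other iterations, assume only that

$$\|d_k\|\le c_2(k+1)^\vartheta\|g_k\|,\qquad\vartheta\ge0.$$

Put $Q=\min\{M,P\}$. These assumptions guarantee $\liminf\|g_k\|=0$ if and only if

$$\vartheta\,(2-2^{2-Q})\le1. \tag{44}$$

To see this, take $b_k=Lc_1\lambda_1$. Take $\gamma_k=\bar\gamma=c_1/c_2$ at multiples of $P$, and $\gamma_k=\bar\gamma(k+1)^{-\vartheta}$ elsewhere. Then $\tau_{lP}=\bar\gamma$, and $\tau_k^2=\gamma_k\tau_{k-1}$ at the other indices. Hence $\tau_{lP+j}^2$ is of exact order $l^{-\vartheta(2-2^{1-j})}$ for $0\le j<P$.

Every window of $M$ indices contains a residue $j\ge Q-1$. In a window starting at a multiple of $P$, the largest residue is $Q-1$. Thus $S_k\to\infty$ exactly when (44) holds, and sufficiency follows from (39) and Theorem 2.1.

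If (44) fails, apply Theorem 3.2(a) with $L=\mu=\bar\alpha_k=1$ and $\bar\gamma=b_k=1/10$. The resulting run meets the assumptions with $c_1=1/10$ and $c_2=1/\sigma$. By (38), its gradients stay away from zero.

For $Q\ge2$, the block minima of Ref. 2 allow only $\vartheta\le1/2$, which corresponds to the linear growth of $\|d_k\|^2$ in Theorem 2.2 of that paper. For $Q=2$, condition (44) allows quadratic growth.

**Example 4.2. Intermittent Conditions.** Let the memory equal $M$. Suppose that (6)–(7) are known only for $k$ in a set $I$, and let $N_k$ count the indices $i\le k-M$ with $\{i,\dots,i+M-1\}\subset I$. Under (11), R-linear convergence is guaranteed if and only if

$$\liminf_{k\to\infty}N_k/k>0. \tag{45}$$

For sufficiency, take $\gamma_k=c_1/c_2$ and $b_k=Lc_1\lambda_1$ on $I$, and $\gamma_k=b_k=0$ elsewhere. Then $S_k\ge(c_1/c_2)^2N_k$, and (39) and Theorem 3.1 apply.

For necessity, use Theorem 3.2(a) with $L=\mu=\bar\alpha_k=1$. Take $b_k=\gamma_k=1/10$ on $I$ and $b_k=\gamma_k=2^{-k}/10$ elsewhere. Since $\tau_k^2\le\gamma_k$, we have $S_k\le N_k+1$, and (27) and (38) give the claim.

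In particular, it suffices that $I$ have lower density greater than $1-1/M$. Density equal to $1-1/M$ does not suffice, as the nonmultiples of $M$ show. The idea of counting good iterations comes from the quasi-Newton analysis of Ref. 15, and nonmonotone BFGS methods are treated in Ref. 16.

**Example 4.3. Random Directions.** Let $n\ge3$, let (7) and (11) hold, and let the memory be at most $M$. Take $d_k=\pm\|g_k\|\xi_k$, where $\xi_k$ is uniform on the unit sphere and independent of the past, and the sign is chosen for descent.

The cosines $\gamma_k$ are independent and identically distributed, and $X_k=\sqrt n\,\gamma_k$ has density at most $1$. Hence $\mathbb E X_k^{-1/2}\le2$. By (36),

$$n\tau_j^2\ge W_j:=X_j\sqrt{X_{j-1}X_{j-2}},\qquad\Pr(W_j\le s)\le4s.$$

The minimum of $W_j$ over a window therefore exceeds $1/(8M)$ with probability at least $1/2$. The strong law of large numbers for finitely dependent variables gives $\liminf S_k/k\ge1/(16nM)$. By (39) and Theorem 3.1, unless the method stops at a minimizer, almost surely

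$$\limsup_{k\to\infty}\frac1k\log(f_k-f^*)\le-\frac{c\min\{L\lambda_1,\delta^2\}}{64\,nM^2\max\{\kappa,L\lambda_2\}}. \tag{46}$$

Here the first condition in (6) fails almost surely for every $c_1>0$.

## 5. Discussion and Conclusions

We have shown that the recursion (12) bounds the progress of the nonmonotone line search for arbitrary angles, lower bounds on the trial steps, and memory rules. In the range of (33), it determines the worst-case exponent up to a factor depending only on $\sigma$ and $1-\delta$. In the setting of Theorem 4.1, the effective cosines (36) decide both global convergence and R-linear convergence.

The upper bounds also cover the modified search of Ref. 2, Section 4, which switches to the Armijo rule once $\bar\alpha_k$ is rejected. At such an iteration, $\alpha_k/\sigma$ violates the Armijo condition, so $t\ge2\sigma(1-\delta)p/L$ in the notation of Lemma 2.1. Hence $\Delta_k\ge e_k+4c_0\delta w_k^2$, which implies (16). The other arguments are unchanged.

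Some questions remain open here. The lower bound is sharp in $\kappa$ only for cosines at most $1/10$, and we have not determined the joint dependence on $\kappa$ and $M$ for directions close to $-g_k$. Nor do we claim that the dependence of (20) on $\Lambda>1/\mu$ is optimal. Finally, the runs of Theorem 3.2 use directions chosen against the line search. They show what can be deduced from (8)–(10), and a particular method may well converge faster.
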